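# Approximating subgradients of tame nonsmooth functions with O(n) function values

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of discrete gradient methods assumes that discrete gradients approximate the Clarke subdifferential locally uniformly. We determine how many exact function values this property costs. One deterministic adaptive scheme with at most $27n+2$ values has it for every locally Lipschitz function on $\mathbb R^n$ that is tame, meaning locally definable in an exponentially bounded o-minimal structure. Semialgebraic and subanalytic functions are included. The guarantee is asymptotic: it holds once the steps are below a threshold that depends on the function. For Borel formulas whose evaluation points are fixed in advance, the necessary and sufficient number of values is of order $n^2$. If the mean value identity of discrete gradients is also required and $n\ge3$, no bounded number of values suffices, even for piecewise linear functions, whereas any number tending to infinity suffices for tame functions. As a consequence, we obtain derivative-free subgradient and descent methods for tame functions whose convergence needs no approximation hypothesis.

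**Keywords** nonsmooth optimization, derivative-free optimization, discrete gradient, subdifferential, o-minimal structures.

**Mathematics Subject Classification** 65K05, 90C56, 49J52, 03C64.

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a locally Lipschitz function $f$ of which only values are available. The discrete gradient method [3] and the approximate subgradient algorithm of Bagirov and Ganjehlou [2] replace subgradients by vectors $\Gamma$ built from $n+2$ values. Their analysis uses two properties. The first holds by construction: for a given unit direction $g$ and step $\lambda$,

$$f(x+\lambda g)-f(x)=\lambda\langle\Gamma,g\rangle. \tag{2}$$

The second is postulated [2, Assumption 1]. Let $\Gamma_kf(x)$ be the vector computed at $x$ with the $k$-th set of discretization parameters. In sequential form, the postulate is

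$$\operatorname{dist}\big(\Gamma_kf(x^k),\partial f(\bar x)\big)\to0\quad\text{whenever } x^k\to\bar x. \tag{3}$$

We call a sequence $(\Gamma_k)$ of deterministic procedures that use only values of $f$ a *scheme*. It is *consistent* for $f$ if (3) holds. The difficulty is that $x^k$ moves with $k$, so it can place a kink among the evaluation points however small the steps are. The postulate is still imposed in recent work [14]. Example 1 below shows that it can fail for a convex piecewise linear function.

Earlier approaches avoid this difficulty in several ways. Lexicographic derivatives [19] and, for $n=2$, compass differences [13] give subgradients from directional derivatives at a fixed point. Other methods sample at random [15] or use the pieces of a maximum function [11]. Direct search [1] uses a dense set of directions and does not approximate subgradients. Coordinatewise discrete gradients are known to be inconsistent [20]. For general Lipschitz functions, deterministic methods need exponentially many evaluations in $n$ to find an approximately stationary point [7, 18]. To our knowledge, no consistent scheme with a cost bounded in terms of $n$ was known in general dimension, even for piecewise linear functions.

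We prove the following results for locally Lipschitz tame functions, as defined in Section 2.2.

1. A single adaptive scheme with at most $27n+2$ values is consistent for all of them (Theorem 1 and Corollary 1). The cost does not depend on the degree or the number of pieces of $f$. The output approximates an actual gradient at a nearby point.
2. If the evaluation points are fixed in advance relative to $x$ and the output is a Borel function of the values, then $(n+1)(5n+3)$ values suffice. For $n\ge3$, more than $n^2/4$ are necessary (Corollary 2 and Theorem 2).
3. For $n\ge3$, no scheme of bounded cost satisfies both (2) and (3) for all piecewise linear functions (Theorem 3). Any cost tending to infinity is enough for all tame functions (Proposition 3).
4. With these schemes, the accumulation points of the algorithm of [2] and of the subgradient method are stationary, under the usual boundedness and step-size conditions (Theorem 4 and Corollary 3).

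These results count evaluations in exact arithmetic. The steps are extremely small, and we do not estimate the index, depending on $f$, from which the guarantees hold.

Several ideas come from other areas. Widely separated numbers replace generic points in algebraic complexity [4, 16], and separated steps already occur in [2, 3]. Proposition 1 is a metric relative of the fact that $p$ parameters cut an indiscernible sequence of an o-minimal structure in at most $p$ places (see [12]). Testing and backtracking is a standard device in searching with errors [10].

Section 2 collects preliminary facts. The scheme is constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 restores identity (2), and Section 6 treats the minimization methods. Section 7 contains conclusions.

## 2 Preliminaries

### 2.1 The Clarke subdifferential

We write $B$ for the open unit ball, $S_1$ for the unit sphere and $e_i$ for the coordinate vectors. The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$ [5]. The point $x$ is *stationary* if $0\in\partial f(x)$. Put

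$$\partial_rf(x)=\operatorname{co}\bigcup_{\|z-x\|\le r}\partial f(z).$$

The mapping $\partial f$ is upper semicontinuous and has compact convex values. Hence

$$\sup_{v\in\partial_{r_k}f(x^k)}\operatorname{dist}(v,\partial f(\bar x))\to0\quad\text{if } x^k\to\bar x,\ r_k\to0. \tag{4}$$

### 2.2 Tame functions

An o-minimal structure is a collection of subsets of the spaces $\mathbb R^m$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. Every set described by a first-order formula in definable sets is definable. We use the following facts [8, 9].

- A definable subset of $\mathbb R^m$ has empty interior exactly when its dimension is less than $m$. Closure preserves dimension, and the boundary of a definable set has empty interior.
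- A definable function on an open set is $C^1$ outside a relatively closed definable set with empty interior.
- Projections do not increase dimension. If all fibres of a definable set over a base of dimension $p$ have dimension at most $e$, the set has dimension at most $p+e$. Equality holds if all fibres have dimension $e$.
- A definable family of nonempty sets has a definable selection.
- The members of a definable family of univariate functions are piecewise $C^1$ and monotone, with a uniform bound on the number of pieces.

Let $\exp_j$ be the $j$-fold iterate of $\exp$. A structure is *exponentially bounded* if every definable univariate function is eventually bounded by some $\exp_j$. Examples are the semialgebraic sets, the globally subanalytic sets and $\mathbb R_{\rm an,exp}$ [9].

We fix any such structure and call $f:\mathbb R^n\to\mathbb R$ *tame* if its restriction to every ball is definable. For instance, max-min functions of finitely many real analytic functions are tame for the globally subanalytic structure.

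### 2.3 Separated sequences

For positive sequences $a=(a_k)$ and $b=(b_k)$ tending to zero, write $a\gg b$ if

$$b_k\le\varphi(a_k)\ \text{ for all large } k,\quad\text{for every definable }\varphi:(0,\infty)\to(0,\infty).$$

This relation passes to subsequences. Every such $\varphi$ has a positive nondecreasing definable minorant near zero. Therefore, for positive sequences $a',b'$ tending to zero and any positive definable $\psi$,

$$a\gg b,\quad a'\ge\psi(a),\quad b'\le2b\quad\Longrightarrow\quad a'\gg b'. \tag{5}$$

In particular, $\gg$ is transitive. The sequences $\omega_j(k)=1/\exp_{jk}(1)$ satisfy $\omega_1\gg\omega_2\gg\cdots$ in every exponentially bounded structure. In the semialgebraic and globally subanalytic structures, $\omega_j(k)=2^{-k^j}$ may be used instead. From now on we usually omit the index $k$. The distance to the empty set is $+\infty$.

**Lemma 1** *Let $Z\subset\mathbb R^m\times\mathbb R^r$ be definable with empty interior, and let $C\subset\mathbb R^m$ be a closed cube. There is a closed definable set $Z_0\subset\mathbb R^m$ with empty interior and the following property. If $t_0\gg t_1\gg\dots\gg t_r$ and a sequence $c$ in $C$ satisfies $\operatorname{dist}(c,Z_0)\ge t_0$, then $(c,t_1,\dots,t_r)\notin Z$ for large $k$. The case $m=0$, in which $c$ is absent, is allowed.*

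*Proof:* We may assume that $Z$ is closed. We show by induction on $r$ that, for some positive definable $\psi$,

$$\operatorname{dist}\big((c,t_1,\dots,t_r),Z\big)\ge\psi(t_r)\quad\text{for large } k.$$

For $r=0$, take $Z_0=Z$ and $\psi(t)=t$.

Let $r\ge1$. For $y\in\mathbb R^{m+r-1}$ put

$$\rho(y)=\sup\{a\in[0,1]:(y,t)\notin Z\text{ for } 0<t<a\}.$$

The fibre of $Z$ over $y$ is finite for all $y$ outside a definable set with empty interior. So $\rho$ is positive and continuous outside a closed definable set $Z'$ with empty interior. Let $Z_0$ and $\psi'$ be given by the induction hypothesis for $Z'$.

For $a>0$, the set

$$K_a=\{y\in C\times[0,1]^{r-1}:\operatorname{dist}(y,Z')\ge a\}$$

is compact. Let $\mu(a)>0$ be the minimum of $\rho$ on $K_a$, or $1$ if $K_a$ is empty. For large $k$, the point $y=(c,t_1,\dots,t_{r-1})$ lies in $K_{\psi'(t_{r-1})}$, and thus $\rho(y)\ge\mu(\psi'(t_{r-1}))$. Since $t_{r-1}\gg t_r$, the point $(y,t_r)$ eventually belongs to

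$$\{z\in K_{t_r}:\rho(z)\ge2t_r\}\times\{t_r\}.$$

This set is compact and disjoint from $Z$. Its distance from $Z$, truncated at $1$, is a positive definable function of $t_r$. $\square$

## 3 Approximation of subgradients

It is convenient to work with a family of functions. Let $P\subset\mathbb R^p$ and $F:P\times B\to\mathbb R$ be definable, and let every $F_q=F(q,\cdot)$ be $L$-Lipschitz, with $L\ge1$. The main example is $F(x,y)=f(x+y)$, where $p=n$. We seek an approximate gradient of $F_q$ at a point near the origin, knowing only $n$ and $p$.

Let $R$ be a positive integer. Choose sequences of numbers $\eta,\tau,h$ and of vectors $d^s,y^s\in\mathbb R^n$, $s=1,\dots,R$, such that

$$\begin{aligned}
\eta&\gg d^1_1\gg\dots\gg d^R_1\gg d^1_2\gg\dots\gg d^R_n\gg\tau\\
&\gg y^1_1\gg\dots\gg y^R_1\gg y^1_2\gg\dots\gg y^R_n\gg h.
\end{aligned} \tag{6}$$

Consecutive sequences $\omega_j$ will do. Put $\sigma=d^R_n$ and

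$$\Delta(y,u)=h^{-1}\big[F_q(y+hu)-F_q(y)\big].$$

A *plan* assigns to every index $s\in\{1,\dots,R\}$ a number $m_s\in\{0,\dots,n\}$ and indices $r(s,1),\dots,r(s,m_s)$. It does not depend on $k$ or $q$. Given a plan, define $v^s,\bar d^s\in\mathbb R^n$ by

$$v^s_i=\Delta(y^{r(s,i)},e_i),\qquad \bar d^s_i=d^s_i\qquad(i\le m_s),$$

with all other coordinates zero. The residual

$$T_s=\big|\Delta(y^s,\bar d^s)-\langle v^s,\bar d^s\rangle\big|$$

tests all $m_s$ entries of $v^s$ at the cost of two further function values.

Algorithm 1 uses the following plan. Take $p+1$ complete binary trees with $H=n+2p+1$ levels each, the roots being at level $1$. Number the nodes $1,\dots,R$ tree by tree. Within a tree, each node comes after its left subtree and before its right subtree. For a node $s$ at level $j$, put $m_s=\min\{j-1,n\}$ and let $r(s,i)$ be its ancestor at level $i$. Finally, put $\theta_j=\tau\sigma^{-2j}$.

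**Algorithm 1** Computation of an approximate subgradient.

*Step 1.* Put the $p+1$ roots on a stack.

*Step 2.* Remove the top node $s$, let $j$ be its level, and compute $T_s$.

*Step 3.* If $T_s>\theta_j$, *reject* $s$ and go to Step 2. Otherwise *accept* $s$.

*Step 4.* If $j=H$, return $v^s$.

*Step 5.* If $j\le n$, compute $\Delta(y^s,e_j)$. In all cases, put both children of $s$ on the stack and go to Step 2.

If the stack is empty in Step 2, or if more than $3n+24p+2$ function values would be needed, the algorithm returns $0$.

The algorithm reads one partial derivative at each of the first $n$ levels. Each node checks everything read above it, and the last $2p+1$ levels only check. A failed check discards just one node, so earlier work is kept. There are two sources of error: the gradient may change between two nodes, and an error vector may be almost orthogonal to the test direction. The next two propositions bound each source by $p$. They hold for any plan.

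For an interval of indices $I=\{a,\dots,b\}$ put

$$Q(I)=\prod_{i=1}^n\big[y^b_i/2,\ 2y^a_i\big].$$

For large $k$, this box lies in $B$ and contains $y^s+h[0,1]^n$ for all $s\in I$. Call $I$ *regular* for $q$ if $F_q$ is $C^1$ near $Q(I)$ and each of its partial derivatives oscillates by at most $\tau$ on $Q(I)$.

**Proposition 1** *For all large $k$ and every $q\in P$, one can mark at most $p$ indices so that every interval without a marked index is regular.*

*Proof:* Among the irregular intervals that contain no mark yet, choose one with the smallest right endpoint and mark that endpoint. Repeat as long as possible. The chosen intervals are pairwise disjoint. It is therefore enough to exclude $p+1$ pairwise disjoint irregular intervals.

Suppose that such intervals exist for infinitely many $k$, with $q$ depending on $k$. Along a subsequence they are the same intervals $I_0,\dots,I_p$, listed from left to right.

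For $c\in\mathbb R$, let $W(q,c)\subset B$ consist of the points near which $F_q$ is not $C^1$, together with the boundary points in $B$ of the sets

$$\{z\in B:\partial_iF_q(z)\text{ exists and exceeds } c\},\qquad i=1,\dots,n.$$

Here $\partial_i$ is the $i$-th partial derivative. The sets $W(q,c)$ form a definable family and have dimension at most $n-1$.

Each box $Q(I_l)$ meets $W(q,c)$ for all $c$ in some closed interval $J_l\subset[-L,L]$ of length $\tau$. This is clear if $F_q$ is not $C^1$ near the box. Otherwise some partial derivative oscillates by more than $\tau$ on the box, and the claim follows because the box is connected.

Consider the definable set

$$Z=\{(c_0,\dots,c_p,z^0,\dots,z^p):\ \exists q\in P\ \ \forall l\ \ z^l\in W(q,c_l)\}.$$

Its dimension is at most $(p+1)+p+(p+1)(n-1)$, which is one less than that of the ambient space. Order the coordinates $z^l_i$ first by $i$ and then by $l$. Let $Z_0$ be given by Lemma 1 for $C=[-L,L]^{p+1}$.

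For $0<a\le1$, let $\chi(a)$ be the minimum, over all closed axis-parallel cubes of side $a$ in $C$, of the maximum of $\min\{a,\operatorname{dist}(\cdot,Z_0)\}$ on the cube. The function $\chi$ is definable. It is positive by compactness, because $Z_0$ is closed and has empty interior.

Choose $c\in J_0\times\dots\times J_p$ with $\operatorname{dist}(c,Z_0)\ge\chi(\tau)$, and then choose $z^l\in Q(I_l)\cap W(q,c_l)$. Since the intervals $I_l$ are disjoint, (5) and (6) give

$$\chi(\tau)\gg z^0_1\gg\dots\gg z^p_1\gg z^0_2\gg\dots\gg z^p_n.$$

But $(c,z^0,\dots,z^p)\in Z$, which contradicts Lemma 1. $\square$

If $F_q$ is differentiable at $y^s$, define the error vector $w^s$ by $w^s_i=\partial_iF_q(y^s)-v^s_i$ for $i\le m_s$, and $w^s_i=0$ otherwise. Call $s$ *blind* if $w^s$ is defined and

$$|\langle w^s,d^s\rangle|<\tfrac{\sigma}{2}\|w^s\|_\infty.$$

**Proposition 2** *For all large $k$ and every $q\in P$, at most $p$ indices are blind.*

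*Proof:* Otherwise, along a subsequence, all members of a fixed set $S$ of $p+1$ indices are blind for some $q$ depending on $k$. For $s\in S$ we have $w^s\ne0$. Change $d^s$ in a coordinate where $|w^s_i|$ is largest, so as to obtain a vector $\tilde d^s$ orthogonal to $w^s$. The change is smaller than $\sigma/2$.

Regard $w^s$ as a partial definable function of $q$ and $Y=(y^1,\dots,y^R,h)\in\mathbb R^{nR+1}$. Let $Z$ be the set of all $((u^s)_{s\in S},Y)$ for which there is $q\in P$ such that every $w^s(q,Y)$, $s\in S$, is defined, nonzero and orthogonal to $u^s$. For fixed $Y$, the fibre of $Z$ has dimension at most

$$p+(p+1)(n-1)<(p+1)n.$$

Thus $Z$ has empty interior. It contains $((\tilde d^s)_{s\in S},Y)$. By (5), the coordinates of this point, preceded by $\eta$ and ordered as in (6), form a chain for $\gg$. This contradicts Lemma 1 with $m=0$. $\square$

We record two estimates, valid for $k$ so large that also $\sum_id^s_i\le1$. If $I$ is regular and $s\in I$, then $\Delta(y^s,\bar d^s)$ is a mean of $\langle\nabla F_q,\bar d^s\rangle$ over a segment in $Q(I)$. Hence

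$$T_s\le\max_{i\le m_s}\ \max_{z\in Q(I)}|\partial_iF_q(z)-v^s_i|, \tag{7}$$

where an empty maximum is $0$. If $s$ is unmarked, the same observation with $I=\{s\}$ gives $|\langle w^s,d^s\rangle|\le T_s+\tau$. Therefore

$$\|w^s\|_\infty\le2(T_s+\tau)/\sigma\quad\text{if $s$ is neither marked nor blind.} \tag{8}$$

**Theorem 1** *Let $P\subset\mathbb R^p$ and $F:P\times B\to\mathbb R$ be definable, with every $F_q$ $L$-Lipschitz. Algorithm 1 uses at most $3n+24p+2$ values of $F_q$. There is $k_0$, depending on $F$ but not on $q$, with the following property. For all $k\ge k_0$ and $q\in P$, the output $v$ satisfies*

$$\|v-\nabla F_q(y)\|\le\eta_k$$

*for some point $y$ with $\|y\|\le\eta_k$ near which $F_q$ is $C^1$.*

*Proof:* Take $k$ so large that the preceding statements hold and $\sigma\le1/5$, and fix $q$. We analyse the algorithm without its limit on the number of values, and show that the limit is not exceeded.

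First, the algorithm stops in Step 4. One of the $p+1$ trees has no marked node, so its nodes form a regular interval $I$. For every node $s$ of this tree and $i\le m_s$, the number $v^s_i$ is a mean of $\partial_iF_q$ over a segment in $Q(I)$. By (7), $T_s\le\tau$. Thus the algorithm stops in this tree unless it has stopped earlier.

Next we count rejections. Roots are always accepted. Let $s$ be an accepted node at level $j$, let $s'$ be a child of $s$, and let $I$ be the interval with endpoints $s$ and $s'$. Suppose that $s$ is not blind and that $I$ contains no mark. By (8), $\|w^s\|_\infty\le4\theta_j/\sigma$. So on $Q(I)$ we have

$$|\partial_iF_q-v^{s'}_i|\le\tau+4\theta_j/\sigma\qquad(i\le m_s).$$

If $j\le n$, the new entry $v^{s'}_j=\Delta(y^s,e_j)$ differs from $\partial_jF_q$ by at most $\tau$ on $Q(I)$. Now (7) gives $T_{s'}\le5\theta_j/\sigma\le\theta_{j+1}$, so $s'$ is not rejected.

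The interval $I$ consists of $s$ and of nodes in the subtree rooted at $s'$. Consequently, every rejected node has a blind parent, has a marked parent, or has a mark in its own subtree. The subtrees rooted at rejected nodes are pairwise disjoint and contain no accepted node. So each blind index and each mark accounts for at most two rejections. There are at most $4p$ rejections in all.

Call the path from a root to the node returned in Step 4 the *final path*. Because a stack is used, both children of every accepted node outside this path have been visited. The visited nodes outside the final path therefore form full binary trees whose leaves are the rejected nodes. At most $4p$ of them are accepted. A visited node costs two values, and an accepted node of level at most $n$ costs one more. The total is at most

$$(2H+n)+3\cdot4p+2\cdot4p=3n+24p+2.$$

Finally, the $2p+1$ nodes of the final path at levels $n+1,\dots,H$ all have $v^s=v$. One of them is neither marked nor blind. For this node, $F_q$ is $C^1$ near $y^s$, and (8) gives

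$$\|v-\nabla F_q(y^s)\|\le4\sqrt n\,\tau\sigma^{-2H-1}.$$

By (6), both this bound and $\|y^s\|$ are at most $\eta$ for large $k$. $\square$

Let $G_kf(x)$ be the output of Algorithm 1, with $p=n$, for the function $y\mapsto f(x+y)$.

**Corollary 1** *The scheme $(G_k)$ uses at most $27n+2$ values and is consistent for every locally Lipschitz tame function on $\mathbb R^n$.*

*Proof:* Let $x^k\to\bar x$. Apply Theorem 1 with $P$ a ball containing this sequence, and use (4). $\square$

We call a scheme a *formula with $N$ points* if

$$\Gamma_kf(x)=\Phi_k\big(f(x+s_k^1),\dots,f(x+s_k^N)\big),$$

where the maps $\Phi_k$ are Borel and $s_k^j\to0$ as $k\to\infty$.

**Corollary 2** *There is a formula with $(n+1)(5n+3)$ points that is consistent for every locally Lipschitz tame function on $\mathbb R^n$.*

*Proof:* Take $p=n$ and a plan with $n+1$ blocks of $2n+2$ consecutive indices. For the first index $r$ of a block, put $m_r=0$. For the other indices $s$ of the block, put $m_s=n$ and $r(s,i)=r$. These indices share one vector $v^s$. Computing it and their $2n+1$ residuals takes $5n+3$ values.

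Return the vector of the first block whose residuals are all at most $\tau$, or $0$ if there is no such block. For large $k$, some block has no mark, and it qualifies by (7). In any qualifying block, one of the $2n+1$ testing indices is neither marked nor blind. By (8), the output is within $4\sqrt n\,\tau/\sigma$ of the gradient at the corresponding point. Now use (4). $\square$

## 4 Lower bounds on the number of function values

We begin with the discrete gradient of [2, Definition 1]. It has parameters $\lambda>0$, $z(\lambda)>0$, $\alpha\in(0,1]$ and a sign vector, which we take to be $(1,\dots,1)$. Put $x^0=x+\lambda g$ and $x^j=x^{j-1}+z(\lambda)\alpha^je_j$. The $j$-th coordinate is the difference quotient between $x^{j-1}$ and $x^j$. The exception is the coordinate where $|g_j|$ is largest, which is determined by (2).

**Example 1** On $\mathbb R^3$ let

$$f(x)=\max\{x_1,\ x_2-x_1,\ \|x\|_\infty-1\}.$$

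This convex piecewise linear function has bounded level sets. The origin is not stationary, since $\partial f(0)=\operatorname{co}\{(1,0,0),(-1,1,0)\}$.

Let $\lambda\le1$ and $t=\alpha z(\lambda)<\lambda/2$. Take $x=0$ and $g=\lambda^{-1}(-t,-t,\sqrt{\lambda^2-2t^2})$. Then $f$ vanishes at $0,x^0,x^1,x^2$, so the discrete gradient is $0$. Thus Assumption 1 of [2] fails for every $\alpha$. The algorithm of [2] may start each direction search with any direction. If it is started at the origin and always chooses this $g$, it never moves.

**Remark 1** The order $n$ in Corollary 1 is optimal among Borel schemes. Let $f=\langle a,\cdot\rangle$ with $a$ standard Gaussian. After $n-1$ adaptive evaluations, the conditional law of $a$ is Gaussian with unit variance in some direction. Hence $\|\Gamma_kf(0)-a\|\le1$ has probability less than $0.7$ for every $k$. Consistency for all linear functions would force this probability to tend to $1$.

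For $\beta\ge0$ write $\operatorname{clip}(t,\beta)=\max\{-\beta,\min\{t,\beta\}\}$. Piecewise linear functions are understood to be continuous, with finitely many pieces.

**Theorem 2** *Let $n\ge3$. A formula that is consistent for all piecewise linear functions on $\mathbb R^n$ has more than $n^2/4$ points.*

*Proof:* Put $m=\lceil n/2\rceil$ and $r=\lfloor n/2\rfloor$, so that $mr=\lfloor n^2/4\rfloor$. Suppose that a consistent formula has at most $mr+1$ points. After removing repetitions and adding unused points, it has exactly $mr+1$ distinct points $s^0,\dots,s^{mr}$, which depend on $k$.

Pass to a subsequence along which all normalized differences of these points converge. Choose a vector $b$ that is orthogonal to none of the limits. After relabelling, there is $\gamma>0$ such that

$$\langle b,s^l-s^i\rangle\ge\gamma\|s^l-s^i\|\qquad(i<l)$$

for large $k$. For $j=1,\dots,m$, let $V_{j,k}$ be an $r$-dimensional subspace containing the differences of $s^{(j-1)r},\dots,s^{jr}$. Along a further subsequence, $V_{j,k}\to V_j$ in the Grassmannian.

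Since $r\le n-2$, there is $u\in b^\perp$ outside all $V_j$. The set $\{a\in V_j^\perp:\langle a,u\rangle=1\}$ spans $V_j^\perp$, which has dimension $m$. So we can successively choose linearly independent vectors $a_j^*\in V_j^\perp$ with $\langle a_j^*,u\rangle=1$.

The differences $a^*_{j+1}-a^*_j$ span a subspace of $u^\perp$ of dimension $m-1$, and $2(m-1)\le n-1$. Hence there are $b_1,\dots,b_{m-1}\in u^\perp$, arbitrarily close to $b$, such that $a_1^*,\dots,a_m^*,b_1,\dots,b_{m-1}$ are linearly independent. Multiplying the $b_j$ by a large constant, we obtain

$$\langle b_j,s^l-s^i\rangle\ge\big(1+\|a^*_{j+1}-a^*_j\|\big)\|s^l-s^i\|\qquad(i<l). \tag{9}$$

For $A=(a_1,\dots,a_m)$ define the piecewise linear function

$$f_A(z)=\langle a_1,z\rangle+\sum_{j=1}^{m-1}\operatorname{clip}\big(\langle a_{j+1}-a_j,z\rangle,\ \max\{0,\langle b_j,z\rangle\}\big).$$

The gradient of each piece is $a_1$ plus, for each $j$, one of the vectors $0$, $\pm b_j$, $a_{j+1}-a_j$. We can therefore choose a small ball $U$ centred at $A^*=(a_1^*,\dots,a_m^*)$ such that, for $A\in\pm U$:

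- the vectors $a_1,\dots,a_m,b_1,\dots,b_{m-1}$ are linearly independent;
- $\|a_{j+1}-a_j\|\le1+\|a^*_{j+1}-a^*_j\|$ for all $j<m$;
- $\pm\langle v,u\rangle\ge1/2$ for all $v\in\partial f_A(0)$.

For such $A$, let $x^k(A)$ be the least-norm solution $x$ of

$$\langle a_1,x+s^0\rangle=0,\qquad\langle b_j,x+s^{jr}\rangle=\langle a_{j+1}-a_j,x+s^{jr}\rangle=0\quad(j<m).$$

Then $x^k(A)\to0$. By (9), the $j$-th clipped term at $x^k(A)+s^l$ equals $0$ if $l\le jr$, and equals $\langle a_{j+1}-a_j,s^l-s^{jr}\rangle$ if $l>jr$. Thus, for $(j-1)r\le l\le jr$,

$$f_A(x^k(A)+s^l)=\sum_{i<j}\langle a_i,s^{ir}-s^{(i-1)r}\rangle+\langle a_j,s^l-s^{(j-1)r}\rangle.$$

So the vector of values is $E_kA$ for a linear map $E_k$. Let $A_k$ consist of the projections of the $a_j^*$ onto $V_{j,k}^\perp$. Then $E_kA_k=0$ and $A_k\to A^*$.

Consider the Borel sets

$$U_k^\pm=\{A\in\pm U:\ \pm\langle\Phi_k(E_kA),u\rangle>0\}.$$

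By consistency, every $A\in\pm U$ belongs to $U_k^\pm$ for large $k$. So both volumes tend to $\operatorname{vol}U$. Since $E_kA_k=0$, the sets $U_k^+-2A_k$ and $U_k^-$ are disjoint. Their union lies in $(U-2A_k)\cup(-U)$. The volume of this set tends to $\operatorname{vol}U$, because $U-2A^*=-U$. We obtain $2\operatorname{vol}U\le\operatorname{vol}U$, a contradiction. $\square$

The next result allows adaptivity and needs no measurability.

**Theorem 3** *Let $n\ge3$, let $N$ be fixed and let $\lambda_k\to+0$. Suppose that, for every piecewise linear $f$, the procedure $\Gamma_k$ uses at most $N$ values and satisfies (2) with $g=e_1$ and $\lambda=\lambda_k$. Then $(\Gamma_k)$ is inconsistent for some piecewise linear function.*

*Proof:* Put $K=2^{N+3}$ and, for $(a,b)\in[0,1]^2$,

$$f_{a,b}(z)=\operatorname{clip}\big(K(z_1+bz_2+az_3),\ |z_3|\big).$$

All subgradients $v$ of this function satisfy $v_2=bv_1$. Let $x^k=\lambda_k(-e_1/2+e_3/8)$. The values at $x^k$ and $x^k+\lambda_ke_1$ are $-\lambda_k/8$ and $\lambda_k/8$. By (2), the output $v$ at $x^k$ has $v_1=1/4$.

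Fix $k$. Consider the runs at $x^k$ in which every query $z$ receives one of the answers $\pm|z_3|$. Together they involve fewer than $2^N$ query points and at most $2^N$ outputs.

The value $f_{a,b}(z)$ is one of these two answers unless $|z_1+bz_2+az_3|<|z_3|/K$. For fixed $z$, this happens on a set of pairs $(a,b)$ of area at most $2/K$. So, outside a set of area at most $1/4$, the output is one of at most $2^N$ fixed vectors. Outside a further set of area at most $1/4$, each of these vectors satisfies $|v_2-b/4|\ge2^{-N-5}$.

Thus, for every $k$, the output satisfies $|v_2-bv_1|\ge2^{-N-5}$ on a measurable set of area at least $1/2$. Some pair $(a,b)$ belongs to infinitely many of these sets. For this pair, (3) fails at $\bar x=0$. $\square$

## 5 Discrete gradients with the mean value identity

The computation of descent directions in [2] relies on (2). By Theorem 3, the cost must then be unbounded. We show that it may grow arbitrarily slowly.

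Let $G_kf(z,\lambda)$ be the output of Algorithm 1, with $p=n+1$, for the function $y\mapsto\lambda^{-1}f(z+\lambda y)$. Given positive integers $\nu_k$, define

$$u=\frac1{\nu_k}\sum_{j=0}^{\nu_k-1}G_kf\Big(x+\frac{j\lambda}{\nu_k}g,\ \lambda\Big),$$

$$\Lambda_kf(x,g,\lambda)=u+\Big(\frac{f(x+\lambda g)-f(x)}{\lambda}-\langle u,g\rangle\Big)g.$$

This vector satisfies (2) and costs at most $(27n+26)\nu_k+2$ values.

**Proposition 3** *Let $f$ be locally Lipschitz and tame, and let $X$ be a ball. There are $C$ and $k_0$ such that*

$$\operatorname{dist}\big(\Lambda_kf(x,g,\lambda),\ \partial_{2\lambda}f(x)\big)\le C(\eta_k+1/\nu_k)$$

*for all $k\ge k_0$, $x\in X$, $g\in S_1$ and $\lambda\in(0,1]$. In particular, both (2) and (3) hold if $\lambda_k\to0$ and $\nu_k\to\infty$, for any choice of the directions.*

*Proof:* Let $L$ be a Lipschitz constant of $f$ on $X+3B$. Apply Theorem 1 with $q=(z,\lambda)$. For large $k$, the $j$-th term of $u$ is within $\eta$ of the gradient at a point near which $f$ is $C^1$, and this point is within $\eta\lambda$ of $x+j\lambda g/\nu_k$. So $u$ is within $\eta$ of $\partial_{2\lambda}f(x)$. It remains to bound the coefficient of $g$.

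Put $\phi(t)=\lambda^{-1}f(x+t\lambda g)$. For $t\in[0,1]$, consider the vectors $\xi$ with $\|\xi\|\le\eta$ such that $f$ is $C^1$ near $x+\lambda(tg+\xi)$. Select one of them, $\xi(t)$, and put

$$z(t)=x+\lambda(tg+\xi(t)),\qquad a(t)=\langle\nabla f(z(t)),g\rangle.$$

Make the selection definably in $(x,g,\lambda,\eta,t)$, and so that $a(t)$ is within $\eta$ of its supremum over all admissible $\xi$.

After removing a uniformly bounded number of points, $[0,1]$ splits into intervals on which $\xi$ is $C^1$, and $a$ and the coordinates of $\xi$ are monotone. On such an interval $(t',t'')$,

$$\frac{d}{dt}\lambda^{-1}f(z(t))=a(t)+\langle\nabla f(z(t)),\xi'(t)\rangle.$$

Moreover, $\int_{t'}^{t''}\|\xi'\|\le2n\eta$ and $|\lambda^{-1}f(z(t))-\phi(t)|\le L\eta$. Hence

$$\int_{t'}^{t''}a(t)\,dt\le\phi(t'')-\phi(t')+2(n+1)L\eta.$$

The total variation of $a$ is uniformly bounded, so its Riemann sum differs from its integral by $O(1/\nu_k)$. Therefore, with a uniform constant $C'$,

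$$\langle u,g\rangle\le\frac1{\nu_k}\sum_{j}a(j/\nu_k)+2\eta\le\phi(1)-\phi(0)+C'(\eta+1/\nu_k).$$

Using the infimum instead of the supremum gives the corresponding lower estimate. The last assertion follows from (4). $\square$

## 6 The approximate subgradient method

The following method combines Algorithms 1 and 2 of [2], with $\Lambda_k$ in place of the discrete gradient. Let $c\in(0,1)$, $\delta_k\to+0$, $\lambda_k\to+0$ with $\lambda_k\le1$, and $\nu_k\to\infty$.

**Algorithm 2** A descent method that uses only function values.

*Step 1.* Choose $x^1\in\mathbb R^n$. Put $x=x^1$ and $k=1$.

*Step 2.* Choose any $g\in S_1$ and put $V=\{\Lambda_kf(x,g,\lambda_k)\}$.

*Step 3.* Consider the system

$$\langle v,g\rangle+\delta_k\le0\quad(v\in V),\qquad g\in S_1. \tag{10}$$

If it has no solution, put $x^{k+1}=x$, increase $k$ by one and go to Step 2. Otherwise let $g$ be a solution.

*Step 4.* If $f(x+\lambda_kg)-f(x)\le-c\delta_k\lambda_k$, replace $x$ by $x+\lambda_kg$ and go to Step 2. Otherwise add $\Lambda_kf(x,g,\lambda_k)$ to $V$ and go to Step 3.

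We call the work done with a fixed $k$ a *stage*, and write $\bar v$ for the least-norm point of $\operatorname{co}V$.

**Theorem 4** *Let $f$ be locally Lipschitz and tame, and let $M=\{x:f(x)\le f(x^1)\}$ be bounded.*

*(a) Every stage of Algorithm 2 is finite, and every accumulation point of $(x^k)$ is stationary.*

*(b) Suppose also that $c=1/2$, $\eta_k/\delta_k\to0$, $\nu_k\delta_k\to\infty$, and that Step 3 takes $g=-\bar v/\|\bar v\|$. Let $L\ge1$ be a Lipschitz constant of $f$ on $M+3B$. Then, for all $k$ beyond an index depending on $f$ and $x^1$,*

$$\operatorname{dist}\big(0,\partial_{2\lambda_k}f(x^{k+1})\big)\le2\delta_k,$$

*and stage $k$ uses at most*

$$C_0\,n\nu_k\,\frac{L^2}{\delta_k^2}\Big(1+\frac{f(x^1)-\min f}{\lambda_k\delta_k}\Big)$$

*function values, where $C_0$ is an absolute constant.*

*Proof:* (a) We follow the argument of [2], with Proposition 3 replacing its Assumption 1. Fix $k$ and $x$. The coordinates returned by Algorithm 1 are zeros or difference quotients of $f$ over a bounded set. So $\|\Lambda_kf(x,g,\lambda_k)\|\le K$ for some $K>0$ independent of $g$.

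Suppose that $v$ is added to $V$ for the direction $g$. By (2), $\langle v,g\rangle>-c\delta_k$. Every later solution $g'$ of (10) in the same search has $\langle v,g'\rangle\le-\delta_k$, so $\|g-g'\|\ge(1-c)\delta_k/K$. Since $S_1$ is compact, only finitely many vectors are added in succession. Each move decreases $f$ by at least $c\delta_k\lambda_k$, and $f$ is bounded below. Hence the stage is finite.

The system (10) is solvable exactly when $\|\bar v\|\ge\delta_k$, and then $-\bar v/\|\bar v\|$ is a solution. So $\|\bar v\|<\delta_k$ at the end of stage $k$. All iterates lie in $M$. For large $k$, Proposition 3 and convexity give

$$\operatorname{dist}\big(0,\partial_{2\lambda_k}f(x^{k+1})\big)\le\delta_k+C(\eta_k+1/\nu_k). \tag{11}$$

The right side tends to zero, and (4) completes the proof of (a).

(b) The first estimate follows from (11). For the second we use the standard least-norm argument [17, 21]. For large $k$, all vectors in $V$ have norm at most $2L$. An added vector $v$ satisfies $\langle v,\bar v\rangle\le\|\bar v\|^2/2$. With $t=\|\bar v\|^2/(32L^2)$ we get

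$$\|\bar v+t(v-\bar v)\|^2\le\|\bar v\|^2-\frac{\|\bar v\|^4}{64L^2}.$$

So each addition increases $\|\bar v\|^{-2}$ by at least $1/(64L^2)$. At most $1+64L^2/\delta_k^2$ additions can occur in succession. The stage has at most $2(f(x^1)-\min f)/(\lambda_k\delta_k)$ moves, and each vector costs $O(n\nu_k)$ values. $\square$

**Remark 2** Part (a) remains valid with the line search of [2], since each move still decreases $f$ by a fixed amount during a stage. Part (b) does not conflict with the exponential lower bounds of [7, 18]. There the function is chosen after the accuracy, whereas here the function is fixed first.

The subgradient method does not need (2), so its cost per iteration can be bounded.

**Corollary 3** *Let $f$ be locally Lipschitz and tame. Let $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. If the sequence*

$$x^{k+1}=x^k-\alpha_kG_kf(x^k)$$

*is bounded, then $f(x^k)$ converges and every accumulation point is stationary. Each iteration uses at most $27n+2$ values.*

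*Proof:* We use the following consequence of [6, Theorem 3.2 and Section 5]. Let $f$ be definable and locally Lipschitz, and let $x^{k+1}=x^k-\alpha_kv^k$ with the above step sizes. Suppose that $(x^k)$ and $(v^k)$ are bounded, and that $\operatorname{dist}(v^{k_j},\partial f(\bar x))\to0$ whenever $x^{k_j}\to\bar x$. Then the two conclusions hold.

Composing $f$ with the projection onto a large ball makes it definable without changing the iteration. The conditions on $v^k=G_kf(x^k)$ follow from Theorem 1 and (4). $\square$

## 7 Conclusions

For locally Lipschitz tame functions, a subgradient can be approximated deterministically and locally uniformly from $O(n)$ exact values. This is the same order as for the gradient of a smooth function. Adaptivity is essential, since formulas with points fixed in advance need order $n^2$ values. For $n\ge3$, the mean value identity cannot be added at bounded cost, but it can be added at any cost tending to infinity. The resulting discrete gradient removes the approximation hypothesis from the convergence theorem of [2] for tame functions.

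The constant $27$ has not been optimized. The positive results do not cover quasidifferentiable functions that are not tame. Since the scales (6) are far beyond floating-point precision, we report no numerical experiments. The precision needed for functions of known degree remains to be determined.
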